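# Maximum Likelihood in Planar Positron Emission Tomography Is Polynomially Suboptimal for Worst-Case Wasserstein Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the idealized planar model of positron emission tomography, one observes $n$ independent, uniformly oriented lines through points drawn from an unknown image. Suppose the image is a mixture of square pixels, or of Gaussian kernels, of width $h=n^{-\gamma}$ with centers in the unit square, where $0<\gamma<1$. We prove that the unpenalized maximum likelihood estimator has maximum risk
$$n^{-\max\{1/2-\gamma,\ (1-\gamma)/4\}+o(1)}$$
in the 1-Wasserstein distance. For every such $\gamma$, an unweighted least squares estimator is better by a power of $n$. With one count per pixel, the two rates are $n^{-1/8}$ and $n^{-1/3}$.

For an arbitrary probability measure on the square, the best rate that these likelihood estimators reach is $n^{-1/4+o(1)}$, even after smoothing with a symmetric probability kernel. The rate $n^{-1/3}$ is attainable.

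The upper bound rests on a new inequality: on the square, the Wasserstein distance between two probability measures is at most four times the Hellinger distance between their normalized Radon transforms. We also show that every Lipschitz integral functional can be estimated with mean squared error $O(n^{-1})$, uniformly over all probability measures on the square, and that no smaller Hölder exponent suffices.

# Chapter 1. Introduction

## 1.1 Overview

In positron emission tomography (PET), each recorded event reveals a line through an emission point, but not the point itself. We use the planar idealization studied by Kuruc [Kur94]. A point is drawn from a probability measure $\mu$, and one observes the line through it with an independent, uniformly distributed direction. The law of this line is denoted by $T\mu$. The data are $n$ independent lines $l_1,\dots,l_n$. We write $S=[-1/2,1/2]^2$, and $P(X)$ for the set of probability measures on $X$.

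Kuruc proposed to drop all smoothness assumptions on $\mu$ and to measure error in a metric for weak convergence. This makes it possible to ask how much spatial resolution $n$ counts provide. It also allows a fair test of maximum likelihood, the standard reconstruction principle in PET. Maximum likelihood images are spiky, but a weak metric forgives spikes as long as the mass is in roughly the right place. We determine how far from the right place it can be.

**Definition 1.1.1** The Wasserstein distance is $W(\mu,\nu)=\sup\int\phi\,d(\mu-\nu)$, where the supremum is over 1-Lipschitz functions $\phi$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 1.1.2** We consider two models at resolution $h$.

- In the *pixel model*, $1/h$ is an integer, $X$ is the set of centers of the $h^{-2}$ squares that tile $S$, and $b=1_S$.
- In the *Gaussian model*, $X=S$ and $b$ is the standard normal density on $\mathbb R^2$.

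Put $b_x=h^{-2}b((\cdot-x)/h)$. The *image* $\mu_h$ of $\mu\in P(X)$ is the probability measure with density $\int b_x\,d\mu(x)$. The density of $T\mu_h$ is denoted by $p_\mu$. A *maximum likelihood estimator* $\hat\mu$ is any measurable maximizer of $\prod_i p_\mu(l_i)$ over $P(X)$.

The first model is the list-mode form of the Shepp–Vardi model [SV82, VSK85]. In the second, $\hat\mu$ is the nonparametric maximum likelihood estimator [KW56] for a scanner with Gaussian blur, and $\hat\mu_h$ is the kernel sieve estimator of [SM85].

Throughout, $h=h_n$ is a deterministic sequence with
$$h=n^{-\gamma+o(1)},\qquad 0<\gamma<1. \tag{1.1}$$
Define
$$e(\gamma)=\max\Big\{\frac12-\gamma,\ \frac{1-\gamma}4\Big\},\qquad e_*(\gamma)=\max\Big\{\frac{1-\gamma}2,\ \frac13\Big\}.$$
Then $e(\gamma)<e_*(\gamma)$ for every $\gamma\in(0,1)$.

**Theorem 1.1.3** *Assume (1.1), and let the observations have law $T\mu_h$. In either model, and for every choice of maximizer,*
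$$\sup_{\mu\in P(X)}E\,W(\hat\mu_h,\mu_h)=n^{-e(\gamma)+o(1)},\qquad \sup_{\mu\in P(X)}W(E\hat\mu_h,\mu_h)=n^{-e(\gamma)+o(1)}.$$
*In the same model, a least squares estimator has maximum risk at most $n^{-e_*(\gamma)+o(1)}$.*

Thus maximum likelihood loses a power of $n$ although its model is correct, and bias alone accounts for the loss. For arbitrary measures we obtain the following.

**Corollary 1.1.4** *Assume (1.1), and let the observations have law $T\mu$, with $\mu\in P(S)$. Compute $\hat\mu_h$ in one of two ways: in the pixel model from the observed lines, or in the Gaussian model after shifting each line normally by an independent $N(0,h^2)$ amount. Then, for any nonrandom symmetric probability measures $\tau_n$,*
$$\sup_{\mu\in P(S)}E\,W(\hat\mu_h*\tau_n,\mu)\ge n^{-1/4-o(1)}.$$
*The Gaussian procedure with $\gamma=1/4$ and $\tau_n=\delta_0$ has maximum risk $n^{-1/4+o(1)}$. A least squares estimator has maximum risk $O(n^{-1/3})$.*

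The exponents come from a stability property of $T$, proved in section 2.1:
$$W(\mu,\nu)\le 4H(T\mu,T\nu)\qquad\text{for all }\mu,\nu\in P(S). \tag{1.2}$$
At fine scales, this inequality is nearly attained by a star with $m$ spokes around a bright spot. Erasing the spokes moves mass a distance of order $1/m$. The spokes are visible only on lines that pass near the center, and the bright spot dominates those lines. Erasing them therefore costs only about $m^{-2}$ in log-likelihood per observation.

On the other hand, the likelihood gains from placing spikes wherever the noise is favorable, and a larger area offers more such places. When this gain exceeds $m^{-2}$, maximum likelihood puts mass in the gaps between the spokes. Chapter 3 turns this comparison into a proof.

These are worst-case results. The unfavorable image depends on $n$, and its contrast is unbounded. We make no claim about three dimensions, finitely many detectors, penalized likelihood, or iterations stopped far from the maximum.

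## 1.2 Earlier work

Johnstone and Silverman [JS90] found the $L^2$ minimax rates for smooth densities. Kuruc [Kur94] treated arbitrary measures. He showed that the minimax risk for the squared Sobolev norm of order $-\alpha$ is $O(n^{-1})$ exactly when $\alpha>3/2$. Neither work determines the risk of maximum likelihood.

O'Sullivan [OSu95] compared maximum likelihood with least squares by asymptotic approximation and simulation. His analysis indicated rates of the same order in a range of Sobolev norms. Theorem 1.1.3 shows that there is no such agreement in worst-case Wasserstein risk. Pouchol and Verdier [PV19] explained the sparsity of likelihood maximizers for a fixed finite set of detectors. Bias caused by the positivity constraint at low counts is familiar in practice; see, e.g., [BCE+20]. We know of no earlier determination of its worst-case size.

In other settings, the suboptimality of minimum contrast estimators goes back to Birgé and Massart [BM93]. We locate the maximizer by comparing values of the criterion on different sets, in the spirit of Chatterjee [Cha14]. We also borrow Maurey's random sparsification [Pis81] and the coding argument of Barron and Cover [BC91]. Deducing a Wasserstein rate from a Hellinger rate is a standard strategy for mixtures; see [XJR26] for a recent example.

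Stability estimates for the Radon transform on measures appear in [HQ85, BG24, TM26] and, for restricted directions, in [Cho26]. These works compare projections mainly in weak metrics and obtain Hölder or logarithmic moduli. Inequality (1.2) is linear, and it uses the distance that governs the statistical experiment. The near-invisibility of star patterns is the classical instability of the exterior problem [Nat86, ch. VI].

## 1.3 Notation

The line $\{x:x\cdot\omega=s\}$, with $\omega=(\cos\theta,\sin\theta)$ and $0\le\theta<\pi$, is written $l=(\theta,s)$. We put $\omega^\perp=(-\sin\theta,\cos\theta)$. Densities and integrals on the space of lines refer to $dl=\pi^{-1}d\theta\,ds$. If $Ru$ denotes the line integral of $u$, then $T(u\,dx)=Ru\,dl$. Put
$$K_x(\theta,s)=Rb_x(\theta,s)=h^{-1}k_\theta\big((s-x\cdot\omega)/h\big),\qquad k_\theta=Rb(\theta,\cdot).$$
We write $p_\nu=\int K_x\,d\nu(x)$ for any finite measure $\nu$ on $X$.

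The empirical average over the observed lines is $P_n$, and $\mathcal Fu(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. We abbreviate
$$L=\log n,\qquad \sigma=(nh)^{-1/2},$$
so that $\min\{\sigma h^{-1/2},\sigma^{1/2}\}=n^{-e(\gamma)+o(1)}$.

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Positive constants $c,C$ may depend on parameters that are held fixed as $n\to\infty$. The constants $c_0,C_0$ are absolute. We always take $n$ sufficiently large.

We fix a smooth radial probability density $f$ supported in $\{1/8\le|x|\le1/4\}$.

# Chapter 2. Two Properties of the Radon Transform

Section 2.1 proves (1.2). Section 2.2 estimates the Radon transform of a star.

## 2.1 Wasserstein and Hellinger distances

For $\phi\in C_c^\infty(\mathbb R^2)$, possibly complex-valued, define the filtered projection
$$g_\phi(\theta,s)=\frac1{4\pi}\int_{\mathbb R}|u|\,\mathcal F\phi(u\omega)\,e^{ius}\,du.$$
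The estimator $P_ng_\phi$ of $\int\phi\,d\mu$ appears in [Kur94, sec. 6.3]. Its variance has the following expression in terms of first derivatives of $\phi$.

**Proposition 2.1.1** *Let $l$ be a uniformly oriented line through $x$, and put*
$$\Phi(\theta)=\int_0^\infty\omega^\perp\cdot\nabla\phi(x+t\omega)\,dt.$$
*Then $Eg_\phi(l)=\phi(x)$ and*
$$\operatorname{var}g_\phi(l)=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{\Phi(\theta)+\Phi(\theta+\pi)}2\Big|^2d\theta .$$

*Proof.* By translation, assume $x=0$. The function $G(\theta)=g_\phi(\theta,0)$ has period $\pi$, so its odd Fourier coefficients vanish. For even $k$, polar coordinates give
$$G_k=\frac1{4\pi^2}\int\mathcal F\phi(\xi)\,e^{-ik\arg\xi}\,d\xi .$$
In particular, $G_0=\phi(0)$.

For $k\ne0$, the principal value kernel $e^{-ik\arg x}|x|^{-2}$ has Fourier transform $c_ke^{-ik\arg\xi}$, with $|c_k|=2\pi/|k|$ [Ste70, ch. III, thm. 5]. Let $\phi_k(t)$ be the $k$th Fourier coefficient of $\theta\mapsto\phi(t\omega)$. For even $k\neq0$ we obtain
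$$|G_k|=|k|\,\Big|\int_0^\infty\phi_k(t)\,\frac{dt}t\Big|.$$
Since $\Phi(\theta)=\int_0^\infty\partial_\theta[\phi(t\omega)]\,dt/t$, the right side is $|\Phi_k|$, and $\Phi_0=0$. Parseval's identity completes the proof. $\square$

**Theorem 2.1.2** *For probability measures $\mu,\nu$ on $\mathbb R^2$ with finite first moments, and any $D>0$,*
$$W(\mu,\nu)\le2\sqrt2\,D\,H(T\mu,T\nu)+\int_{|x|>D/2}|x|\,d(\mu+\nu).$$
*The choice $D=\sqrt2$ gives (1.2).*

*Proof.* First let $\phi$ be real, smooth, 1-Lipschitz, and supported in $\{|x|\le D\}$. Then $|\phi|\le D$ and $|\Phi(\theta)|+|\Phi(\theta+\pi)|\le2D$. By proposition 2.1.1,
$$\int g_\phi^2\,dT\mu\le2D^2\quad\text{for every probability measure }\mu. \tag{2.1}$$
The Cauchy–Schwarz inequality gives
$$\int\phi\,d(\mu-\nu)=\int g_\phi\,d(T\mu-T\nu)\le\Big(2\int g_\phi^2\,d(T\mu+T\nu)\Big)^{1/2}H(T\mu,T\nu)\le2\sqrt2\,D\,H(T\mu,T\nu).$$
Mollification removes the smoothness assumption.

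For a general 1-Lipschitz $\phi$ with $\phi(0)=0$, let $\phi^D$ be its truncation between $-(D-|x|)_+$ and $(D-|x|)_+$. This function is 1-Lipschitz and supported in $\{|x|\le D\}$. It satisfies $|\phi-\phi^D|\le|x|1_{\{|x|>D/2\}}$, which gives the result. $\square$

## 2.2 The Radon transform of a star

**Lemma 2.2.1** *Let $F$ be bounded and $2\pi$-periodic, with mean zero. For all positive integers $m$ and $k$,*
$$\big|R[f(x)F(m\arg x)](\theta,s)\big|\le C_k\|F\|_\infty(1+m|s|)^{-k}.$$

*Proof.* The bound $C\|F\|_\infty$ is immediate, and the transform vanishes for $|s|>1/4$. Let $0<|s|\le1/4$. Along $x=s\omega+t\omega^\perp$ we have
$$\frac{d}{dt}\arg x=\frac{s}{s^2+t^2}. \tag{2.2}$$
Let $F_1$ be the periodic antiderivative of $F$ with mean zero, so that $\|F_1\|_\infty\le2\pi\|F\|_\infty$. For $u\in C_c^\infty(\mathbb R)$,
$$\int u(t)F(m\arg x)\,dt=-\frac1{ms}\int\big[(s^2+t^2)u(t)\big]'F_1(m\arg x)\,dt.$$
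Apply this identity $k$ times, starting from $u(t)=f(s\omega+t\omega^\perp)$. $\square$

# Chapter 3. Lower Bounds on the Risk of Maximum Likelihood

Section 3.1 constructs the unfavorable image and deduces the lower bound from two estimates of the maximized likelihood. The supporting lemmas follow in sections 3.2–3.4. The two models are treated together.

## 3.1 A star with a bright center

Fix $0<\epsilon<\frac1{20}\min\{\gamma,(1-\gamma)/2\}$. If $\gamma>1/3$, require also that $\epsilon<(3\gamma-1)/2$. Put
$$a=n^{-\epsilon},\quad\lambda=\max\{h,\sigma\},\quad r=a^2\sqrt\lambda,\quad m=\lceil1/(ar)\rceil,\quad\delta=a/m.$$
Then
$$\lambda\le a^{20},\qquad \tfrac12a^4\sqrt\lambda\le\delta\le a^4\sqrt\lambda,\qquad h/\delta\le2a^6. \tag{3.1}$$

Let $F$ be the $2\pi$-periodic extension of $a^{-1}1_{[0,2\pi a]}$. The probability density $f^*(x)=f(x)F(m\arg x)$ is supported on $m$ spokes, each of width at most $C\delta$. Let $f_r$ be the uniform density on $\{|x|\le2r\}$.

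For a density $u$ on $S$, define $\Pi u\in P(X)$ as follows. In the Gaussian model, $\Pi u=u\,dx$. In the pixel model, $\Pi u$ moves the mass of each pixel to its center.

Let $\mu_\partial$ be the measure near $\partial S$ given by lemma A.1.1. For a fixed $\eta\in(0,1/4)$, define
$$\mu=(1-2\eta)\,\Pi f^*+\eta\,\Pi f_r+\eta\,\mu_\partial,\qquad p=p_\mu. \tag{3.2}$$
Throughout this chapter, the observations have density $p$. The last two components of $\mu$ ensure that
$$K_x\le\frac{C_0}{\eta h}\,p\quad(x\in X),\qquad p\ge c\quad(|s|\le1/3),\qquad p\ge c/r\quad(|s|\le r). \tag{3.3}$$
The first two bounds come from lemma A.1.1. The third holds because the image of $\Pi f_r$ has density at least $c/r^2$ on $\{|x|\le3r/2\}$.

**Theorem 3.1.1** *If $\eta$ is sufficiently small, depending only on $\gamma$ and $\epsilon$, then for all large $n$*
$$W(E\hat\mu_h,\mu_h)\ge n^{-5\epsilon}\min\{\sigma h^{-1/2},\sigma^{1/2}\}.$$

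*Proof.* Write $\bar\mu=E\hat\mu$ and $B=\{x\in X:\operatorname{dist}(x,\operatorname{supp}\mu)<\delta\}$. Consider the nonnegative 1-Lipschitz function $(\operatorname{dist}(\cdot,\operatorname{supp}\mu)-\delta/2)_+$. By (3.1), its integral against $b_x$ is negligible for $x\in\operatorname{supp}\mu$, and is at least $\delta/8$ for $x\notin B$. Hence, up to a negligible term,
$$W(\bar\mu_h,\mu_h)\ge\frac\delta8\,\bar\mu(X\setminus B). \tag{3.4}$$

For integrable $q\ge0$, put
$$\Lambda(q)=P_n\log(q/p)-\int q+1,\qquad V=\Lambda(p_{\hat\mu}).$$
Since $\log z\le z-1$, we have $V\ge\Lambda(p_\nu)$ for every finite positive measure $\nu$ on $X$. Define also
$$v_n(x)=h\int K_x^2/p .$$
By (3.3), $v_n\le C_0/\eta$. Lemma 3.2.1 shows that, on the annulus $A=\{1/10\le|x|\le1/3\}$, the function $v_n$ converges uniformly to a continuous function $v\ge c_0$. Put $I=\int\sqrt v\,f\,dx$, so that $I\ge\sqrt{c_0}$.

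We use two estimates of $EV$. Lemma 3.3.1 gives, for $1\le t\le\sqrt{8L}$ and $0<\rho\le1-3\eta$,
$$EV\ge\rho\sigma t\,(I-o(1))-\rho^2n^{o(1)}\big(he^{t^2/2}+\sigma^2+a^2\lambda\big). \tag{3.5}$$
Lemma 3.4.1 gives, for $1/n\le t\le\sqrt{8L}$,
$$EV\le\sigma t\Big(\int\sqrt{v_n}\,d\bar\mu+o(1)\Big)+C\sigma\sqrt L\,\bar\mu(X\setminus B)+L^C\Big(ae^{-t^2/2}\,\frac{\sigma^2}h+\frac1n\Big). \tag{3.6}$$

*Case $\gamma\le1/3$.* Here $\lambda\le hn^{o(1)}$ and $\sigma^2\le h$. In (3.5), take $t=1$ and $\rho=a^{1/2}\sigma/h$, which tends to zero. This gives
$$EV\ge ca^{1/2}\sigma^2/h.$$
In (3.6), take $t=1/n$. Since $1/n=\sigma^2h\le a\sigma^2/h$,
$$EV\le C\sigma\sqrt L\,\bar\mu(X\setminus B)+L^Ca\sigma^2/h.$$
It follows that $\bar\mu(X\setminus B)\ge ca^{1/2}\sigma/(h\sqrt L)$. By (3.1) and (3.4), $W(\bar\mu_h,\mu_h)\ge a^5\sigma h^{-1/2}$.

*Case $\gamma>1/3$.* Here $\lambda=\sigma$ and $\sigma/h=n^{g+o(1)}$, where $g=(3\gamma-1)/2\in(\epsilon,1)$. Suppose that $W(\bar\mu_h,\mu_h)<a^5\sqrt\sigma$ along a subsequence.

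By (3.4), $\bar\mu(X\setminus B)\to0$ along this subsequence. Moreover, $\bar\mu$ has the same weak limit as $\mu$. That limit consists of $(1-2\eta)f\,dx$, mass $\eta$ at the origin, and mass $\eta$ on $\partial S$. Therefore
$$\limsup\int\sqrt{v_n}\,d\bar\mu\le I+2\sqrt{C_0\eta}.$$

Define $t_0,t_1>0$ by
$$e^{t_0^2/2}=a^{1/2}\sigma/h,\qquad e^{t_1^2/2}=a^{1/4}\sigma/h.$$
Both lie between $c\sqrt L$ and $\sqrt{8L}$, and
$$t_0/t_1\to\vartheta=\sqrt{\frac{g-\epsilon/2}{g-\epsilon/4}}<1.$$
Apply (3.5) with $t=t_1$ and $\rho=1-3\eta$, and apply (3.6) with $t=t_0$. In each inequality the last term is $o(\sigma)$. Dividing by $\sigma t_1$ and passing to the limit gives
$$(1-3\eta)I\le\vartheta\big(I+2\sqrt{C_0\eta}\big).$$
Since $I\ge\sqrt{c_0}$ and $\vartheta$ does not depend on $\eta$, this is impossible for small $\eta$. $\square$

By the definition of $W$, we have $W(E\hat\mu_h,\mu_h)\le EW(\hat\mu_h,\mu_h)$. Since $\epsilon$ can be arbitrarily small, theorem 3.1.1 gives both lower bounds in theorem 1.1.3.

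**Remark 3.1.2** If the emission points themselves are observed, maximum likelihood in the pixel model returns the histogram, which is unbiased. The bias in theorem 3.1.1 arises because only lines are observed.

## 3.2 The density of the observations

**Lemma 3.2.1** *Let $\Delta=p_{\Pi f^*}-p_{\Pi f}$. Then*
$$\int\Delta^2/p\le Ca^2\lambda. \tag{3.7}$$
*Moreover, there is a continuous function $v\ge c_0$ on $A$ such that $\sup_{X\cap A}|v_n-v|\to0$.*

*Proof.* Put $\Delta_0=R(f^*-f)$. By lemma 2.2.1, $|\Delta_0|\le C/a$. Since $mr\ge1/a$, the same lemma shows that $\Delta_0$ is uniformly negligible on $\{|s|\ge r/2\}$. It vanishes for $|s|>1/4$. Thus (3.3) gives
$$\int\Delta_0^2/p\le Cr^2/a^2=Ca^2\lambda .$$

In the Gaussian model, $\Delta$ is the convolution of $\Delta_0$ in $s$ with the $N(0,h^2)$ density. So $|\Delta|\le C/a$, and $\Delta$ is uniformly negligible on $\{|s|\ge r\}$. The same calculation then applies on $\{|s|\le1/3\}$. On $\{|s|>1/3\}$ we use $|\Delta|/p\le C/h$, together with the fact that the integral of $|\Delta|$ over this set is negligible. This proves (3.7) in the Gaussian model.

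In the pixel model, $\Delta=\Delta_0+Ru$, where $u$ is the pixelwise average of $f^*-f$ minus $f^*-f$ itself. The function $u$ is supported in $A$ and has mean zero on each pixel. It is bounded by $C/a$ on pixels that meet an edge of a spoke, and by $Ch/a$ elsewhere. Hence $\|u\|_2^2\le Cmh/a^2$.

The Poincaré inequality on each pixel gives, by duality, $\||\xi|^{-1}\mathcal Fu\|_2\le Ch\|u\|_2$. By the projection-slice theorem and the Cauchy–Schwarz inequality,
$$\int(Ru)^2=C\int\frac{|\mathcal Fu(\xi)|^2}{|\xi|}\,d\xi\le Ch\|u\|_2^2\le\frac{Cmh^2}{a^2}\le Ca^{-5}\lambda^{3/2}\le Ca^2\lambda.$$
Since $p\ge c$ on the support of $Ru$, this proves (3.7) in the pixel model.

Next, $\Delta\to0$ uniformly on $\{|s|\ge s_0\}$ for every $s_0>0$. Only the term $Ru$ needs a further argument. On a pixel that meets an edge of a spoke, $\arg x$ is within $Ch$ of one of $2m$ values. By (2.2), a line with $|s|\ge s_0$ meets such pixels in total length at most $Cmh/s_0$. Thus $|Ru|\le Cmh/(as_0)=Ch/(\delta s_0)\to0$.

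Let $\mathcal G$ be the open set of lines that meet the interior of $S$ and avoid the origin and the four corners. We have $p_{\Pi f}\to Rf$ and $p_{\Pi f_r}\to0$ locally uniformly on $\mathcal G$. With lemma A.1.1, it follows that
$$p\to p_\infty=(1-2\eta)Rf+\eta\,p_{\partial,\infty}$$
locally uniformly on $\mathcal G$. The limit is continuous and at least $\eta/2$. On $\{|s|\le1/3\}$ it is bounded by an absolute constant.

Finally,
$$v_n(x)=\frac1\pi\int_0^\pi\!\!\int_{\mathbb R}\frac{k_\theta(z)^2}{p(\theta,x\cdot\omega+hz)}\,dz\,d\theta ,$$
and (3.3) bounds the integrand by $C_0k_\theta(z)/\eta$. If $x_n\in X$ and $x_n\to x\in A$, dominated convergence gives
$$v_n(x_n)\to v(x)=\frac1\pi\int_0^\pi\frac{\|k_\theta\|_2^2}{p_\infty(\theta,x\cdot\omega)}\,d\theta\ge c_0.$$
Dominated convergence also shows that $v$ is continuous. Compactness of $A$ then gives uniform convergence. $\square$

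## 3.3 A measure with large likelihood

We remove mass from the spokes and put it at those points of the annulus where the noise is unusually favorable.

**Lemma 3.3.1** *Inequality (3.5) holds uniformly for $1\le t\le\sqrt{8L}$ and $0<\rho\le1-3\eta$.*

*Proof.* Write $\nu_0=\Pi f$ and $Z_x=P_n(K_x/p)-1$. This variable has mean zero and variance $\sigma_x^2=\sigma^2(v_n(x)-h)$. By lemma 3.2.1, $c\sigma\le\sigma_x\le C\sigma$ on $\operatorname{supp}\nu_0$, and $\int\sigma_x\,d\nu_0=\sigma(I+o(1))$.

For $x\in\operatorname{supp}\nu_0$, put
$$G_x=Z_x/\sigma_x=\sum_{i=1}^n\xi_i(x),\qquad\xi_i(x)=\frac{K_x(l_i)/p(l_i)-1}{n\sigma_x}.$$
By (3.3), $|\xi_i(x)|\le C\sigma$.

We use Kolmogorov's lower exponential inequality [LT91, lem. 8.1]. For each $\alpha>0$ there are $u_\alpha,d_\alpha>0$ with the following property. If $G$ has variance one and is a sum of independent centered variables bounded by $d$, then $P(G>u)\ge e^{-(1+\alpha)u^2/2}$ whenever $u_\alpha\le u\le d_\alpha/d$. Together with Bernstein's inequality, this gives
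$$P(G_x\ge u)=n^{o(1)}e^{-u^2/2},\qquad0\le u\le3\sqrt L, \tag{3.8}$$
uniformly in $x$ and $u$. For $u<u_\alpha$, the lower bound follows by monotonicity.

Define
$$\psi(u)=\min\{1,(u-t)_+\},\qquad z_x=E\psi(G_x),\qquad U_x=\psi(G_x)/z_x.$$
By (3.8), both $z_x$ and $P(G_x\ge t-1)$ equal $n^{o(1)}e^{-t^2/2}$. Also $EU_x=1$ and $E[U_xZ_x]\ge t\sigma_x$.

Consider the random measure
$$\nu=\mu+\rho\,(U\nu_0-\Pi f^*).$$
Since $\rho\le1-3\eta$, we have $\nu\ge\eta\mu$. Moreover, $p_\nu-p=\rho(Q-\Delta)$, where
$$Q(l)=\int(U_x-1)K_x(l)\,d\nu_0(x).$$
The inequality $\log(1+z)\ge z-z^2/(2\eta^2)$ holds for $z\ge\eta-1$. It yields
$$V\ge\Lambda(p_\nu)\ge\rho\int U_xZ_x\,d\nu_0-\rho\int Z_x\,d\Pi f^*-C\rho^2P_n\frac{Q^2+\Delta^2}{p^2}.$$
Take expectations and use (3.7). The lemma will follow once we show that
$$E\,\frac{Q(l_1)^2}{p(l_1)^2}=\int\frac{E[Q(l)^2\mid l_1=l]}{p(l)}\,dl\le n^{o(1)}\big(\sigma^2+he^{t^2/2}\big). \tag{3.9}$$

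*The conditional mean.* Replacing $l_1$ by a fixed line changes $G_x$ by at most $C\sigma$. It therefore changes $\psi(G_x)$ by at most $C\sigma1_{\{G_x\ge t-1\}}$. Hence $|E[U_x\mid l_1=l]-1|\le n^{o(1)}\sigma$, and
$$\big|E[Q(l)\mid l_1=l]\big|\le n^{o(1)}\sigma\,p_{\nu_0}(l).$$
Since $p_{\nu_0}\le2p+|\Delta|$, we have $\int p_{\nu_0}^2/p\le C$. The squared conditional mean thus contributes at most $n^{o(1)}\sigma^2$ to (3.9).

*The conditional variance.* By the Efron–Stein inequality [BLM13, thm. 3.1], the conditional variance is at most $\sum_{i\ge2}E[(Q(l)-Q_i(l))^2\mid l_1=l]$, for any $Q_i$ that do not depend on $l_i$. We obtain $Q_i$ by deleting the term $K_x(l_i)/(n\sigma_xp(l_i))$ from every $G_x$. Then
$$|Q(l)-Q_2(l)|\le\frac C{n\sigma}\int\frac{J_x}{z_x}\,\frac{K_x(l_2)}{p(l_2)}\,K_x(l)\,d\nu_0(x),$$
where $J_x$ is the indicator of $\{\sum_{i\ge3}\xi_i(x)\ge t-1/2\}$.

The $J_x$ are independent of $(l_1,l_2)$, and $EJ_x\le P(G_x\ge t-1)$. Thus $E[J_xJ_{x'}]/(z_xz_{x'})\le n^{o(1)}e^{t^2/2}$. Put $\Gamma(x,x')=\int K_xK_{x'}/p$. Since $1/(n\sigma^2)=h$, the conditional variance contributes to (3.9) at most
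$$n^{o(1)}he^{t^2/2}\iint\Gamma(x,x')^2\,d\nu_0(x)\,d\nu_0(x').$$

In both models, $\int K_xK_{x'}\,ds\le Ch^{-1}e^{-|(x-x')\cdot\omega|/h}$. We have $p\ge c$ on $\{|s|\le1/3\}$. By the first bound in (3.3), the other lines contribute negligibly to $\Gamma(x,x')$ when $x,x'\in\operatorname{supp}\nu_0$. Integration in $\theta$ therefore gives
$$\Gamma(x,x')\le\frac{C}{h+|x-x'|}.$$
A disk of radius $d\ge h$ has $\nu_0$-mass at most $Cd^2$, so the double integral is at most $CL$. This proves (3.9). $\square$

## 3.4 The likelihood available on a small area

When $\gamma>1/3$, the proof of theorem 3.1.1 needs the leading constants in (3.5) and (3.6) to agree. We obtain the sharp constant by shrinking the estimator toward the truth and then rounding its weights at random.

**Lemma 3.4.1** *Inequality (3.6) holds uniformly for $1/n\le t\le\sqrt{8L}$.*

*Proof.* Let $Y,\tilde K_y,c_y,\zeta$ be as in lemma A.2.1. In the pixel model, these are just the pixels themselves, with $\zeta=0$. Put
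$$\kappa=1/L,\qquad w_y=\int c_y\,d\hat\mu,\qquad u_y=\kappa+h\int\tilde K_y^2/p.$$
If $c_y(x)>0$, then $\sqrt{u_y}\le\sqrt{v_n(x)}+o(1)$, uniformly in $x$ and $y$.

Let $\mathcal E$ be the event that $hP_n(\tilde K_y^2/p^2)\le u_y$ for all $y\in Y$. The variables $h\tilde K_y^2/p^2$ lie in $[0,C/h]$ and have bounded means. Bernstein's inequality gives $P(\mathcal E^c)\le|Y|e^{-cnh\kappa^2}$. Since $0\le V\le\log(C/h)$, the contribution of $\mathcal E^c$ to $EV$ is negligible.

Let $Y_B$ be the set of $y$ such that $c_y(x)>0$ for some $x\in B$. The $2\delta$-neighborhood of $\operatorname{supp}\mu$ can be covered by $C(m\delta+r^2+\delta)/h^2\le Ca/h^2$ disks of radius $h$. Hence $|Y_B|\le L^Ca/h^2$. Define the nonrandom quantities
$$t_y=\begin{cases}t,&y\in Y_B,\\ \sqrt{8L},&y\notin Y_B,\end{cases}\qquad\beta_y=(1-\kappa)\,t_y\sqrt{\frac h{nu_y}} .$$

*A coding bound.* For each vector $j=(j_y)$ of nonnegative integers, put
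$$q_j=(1-\kappa)p+\kappa\zeta+\sum_y\beta_yj_y\tilde K_y,\qquad\varpi(j)=\prod_y\big(1-e^{-t_y^2/2}\big)e^{-j_yt_y^2/2}.$$
For any fixed $q$ with $\int q=z$, we have $Ee^{n\Lambda(q)}\le(ze^{1-z})^n\le1$. The weights $\varpi(j)$ sum to one, so $\Xi=\sum_j\varpi(j)e^{n\Lambda(q_j)}$ satisfies $E\Xi\le1$.

Since $t_y\ge1/n$, we have $-\log(1-e^{-t_y^2/2})\le CLe^{-t_y^2/2}$. Using $\log\Xi\le\Xi$, we obtain, simultaneously for all $j$,
$$n\Lambda(q_j)\le\Xi+\tfrac12\sum_yj_yt_y^2+CL\sum_ye^{-t_y^2/2}. \tag{3.10}$$

*Random rounding.* Given the data, round the numbers $\kappa w_y/\beta_y$ independently to adjacent integers $j_y$, preserving their means. Let $E'$ and $\operatorname{var}'$ refer to this randomization. By lemma A.2.1, the function $\bar q=E'q_j$ satisfies
$$\bar q\ge(1-\kappa)p+\kappa p_{\hat\mu},\qquad\int\bar q\le1+\kappa/n.$$
Concavity of the logarithm gives $\Lambda(\bar q)\ge\kappa V-\kappa/n$.

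Since $\operatorname{var}'j_y\le E'j_y$, we have $\operatorname{var}'q_j\le\kappa\sum_yw_y\beta_y\tilde K_y^2$. Both $q_j$ and $\bar q$ are at least $(1-\kappa)p$. On $\mathcal E$, Taylor's theorem therefore gives
$$E'\Lambda(q_j)\ge\kappa V-\frac\kappa n-\frac\kappa{2h(1-\kappa)^2}\sum_yw_y\beta_yu_y .$$
Combine this with the $E'$-average of (3.10), and divide by $\kappa$. On $\mathcal E$,
$$V\le\sum_yw_y\Big[\frac{\beta_yu_y}{2h(1-\kappa)^2}+\frac{t_y^2}{2n\beta_y}\Big]+\frac{CL^2}n\Big(1+\Xi+\sum_ye^{-t_y^2/2}\Big).$$

By the choice of $\beta_y$, the bracket equals $\sigma t_y\sqrt{u_y}/(1-\kappa)$. Substitute $w_y=\int c_y\,d\hat\mu$, and split the integral between $B$ and its complement. The first sum is then at most
$$\sigma t\Big(\int\sqrt{v_n}\,d\hat\mu+o(1)\Big)+C\sigma\sqrt L\,\hat\mu(X\setminus B).$$
Finally, $\sum_ye^{-t_y^2/2}\le1+L^Cah^{-2}e^{-t^2/2}$ and $1/(nh^2)=\sigma^2/h$. Taking expectations gives (3.6). $\square$

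# Chapter 4. Upper Bounds on the Risk

Sections 4.1 and 4.2 complete the proof of theorem 1.1.3. Section 4.3 treats arbitrary measures. From now on, $\mu$ is no longer the particular measure (3.2).

## 4.1 Maximum likelihood

**Theorem 4.1.1** *Under (1.1), in either model,*
$$\sup_{\mu\in P(X)}E\,W(\hat\mu_h,\mu_h)^2\le L^C\min\{\sigma^2/h,\sigma\}.$$

*Proof.* Apply theorem 2.1.2 to $\hat\mu_h$ and $\mu_h$ with $D=2$. The tail term is negligible. It therefore suffices to bound $EH^2(\hat p,p)$, where $\hat p=p_{\hat\mu}$ and $p=p_\mu$.

Let $p_\partial=p_{\mu_\partial}$, as in lemma A.1.1. Differentiating the log-likelihood at $\hat\mu$ in the direction of $\mu_\partial$ gives
$$P_n(p_\partial/\hat p)\le1. \tag{4.1}$$

Use the notation of lemma A.2.1. Given the data, draw $y_1,\dots,y_M$ independently, with probabilities $w_y=\int c_y\,d\hat\mu$. Put
$$q=\frac1M\sum_{k=1}^M\tilde K_{y_k}+\zeta+\frac{p_\partial}n,\qquad\bar q=E'q,$$
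where $E'$ refers to these draws. Since $\tilde K_y\le Cp_\partial/h$,
$$\bar q\ge\hat p,\qquad\int q\le1+\frac2n,\qquad q\ge cn^{-2}\bar q,\qquad\operatorname{var}'q\le\frac{C\,p_\partial\,\bar q}{Mh}.$$
Consequently,
$$E'H^2(q,\hat p)\le2\int\frac{\operatorname{var}'q}{\bar q}+2\int(\bar q-\hat p)\le\frac C{Mh}+\frac4n. \tag{4.2}$$

For $z\ge cn^{-2}$ we have $\log z\ge z-1-CL(z-1)^2$. Apply this with $z=q/\bar q$, and then use (4.1) and $P_n\log(\hat p/p)\ge0$. The result is
$$E'P_n\log(q/p)\ge P_n\log(\hat p/p)-\frac{CL}{Mh}P_n(p_\partial/\hat p)\ge-\frac{CL}{Mh}. \tag{4.3}$$

The possible functions $q$ form a nonrandom set $\mathcal Q$, with $|\mathcal Q|\le\min\{|Y|^M,(M+1)^{|Y|}\}$. Each of them satisfies $\int\sqrt{pq}\le1+1/n-H^2(q,p)/2$. Thus, for each fixed $q\in\mathcal Q$,
$$E\exp\Big(\frac n2\big[P_n\log(q/p)+H^2(q,p)\big]\Big)\le e.$$
By Jensen's inequality, the maximum of the bracket over $\mathcal Q$ has expectation at most $2(1+\log|\mathcal Q|)/n$. Combining this with (4.2) and (4.3) gives
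$$EH^2(\hat p,p)\le\frac{CL}{Mh}+\frac{C(1+\log|\mathcal Q|)}n.$$
Recall that $|Y|\le L^Ch^{-2}$. The choice $M=\lceil1/(\sigma h)\rceil$ gives the bound $L^C\sigma$. The choice $M=n^2$ gives $L^C\sigma^2/h$. $\square$

## 4.2 Least squares

The comparison estimator is a minimum distance estimator, similar to that of [Kur94, sec. 5.1], with a frequency cutoff.

**Proposition 4.2.1** *There is an estimator whose maximum $W$-risk over $P(S)$ is $O(n^{-1/3})$. Under (1.1), in either model, there is an estimator of $\mu_h$ with maximum $W$-risk at most $C\min\{n^{-1/3},\sigma\sqrt L\}$.*

*Proof.* Let $\mathcal M$ be either $P(S)$ or the set of images in the model. Let the observations have law $T\nu$, with $\nu\in\mathcal M$.

Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on the unit disk, and put $\phi_\xi(x)=\chi(x)e^{-i\xi\cdot x}$. For this function, one integration by parts bounds the function $\Phi$ of proposition 2.1.1 by
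$$|\Phi(\theta)|\le\frac{C(1+|\xi|)}{1+|\xi\cdot\omega|}.$$
Hence $P_ng_{\phi_\xi}$ has variance at most $C(1+|\xi|)/n$. Its mean is $\mathcal F\nu(\xi)$, up to a uniformly negligible error in the Gaussian model.

For $1\le N\le n$, let $\tilde\nu$ minimize
$$\int_{|\xi|\le N}\frac{|\mathcal F\nu'(\xi)-P_ng_{\phi_\xi}|^2}{1+|\xi|^2}\,d\xi$$
over $\nu'$ in the weakly compact set $\mathcal M$. Put $u=\tilde\nu-\nu$ and $\|u\|_{(N)}^2=\int_{|\xi|\le N}|\mathcal Fu|^2(1+|\xi|^2)^{-1}d\xi$. The triangle inequality and the variance bound give
$$E\|u\|_{(N)}^2\le CN/n. \tag{4.4}$$

Up to a negligible error, $W(\tilde\nu,\nu)$ can be computed with the test functions $\phi^D$ from the proof of theorem 2.1.2, with $D=2$. These functions and their gradients are bounded in $L^2$. Convolve them with a probability density whose Fourier transform is supported in $\{|\xi|\le N\}$ and whose first absolute moment is at most $C/N$. This gives
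$$W(\tilde\nu,\nu)\le C/N+C\|u\|_{(N)}.$$
With $N=n^{1/3}$, the risk is $O(n^{-1/3})$.

In the two models, we may instead take $N=L/h$. Without the convolution, we get $W(\tilde\nu,\nu)\le C\|u\|_{(\infty)}$, up to a negligible error. In the Gaussian model, $|\mathcal Fu(\xi)|\le2e^{-h^2|\xi|^2/2}$, so frequencies beyond $N$ contribute negligibly.

In the pixel model, test $u$ against the function $\sum_{x\in X}u(x)\psi((\cdot-x)/h)$, where $\psi$ is a smooth probability density supported in $S$. This gives $\|u\|_2\le Ch^{-1}\|u\|_{(\infty)}$. Therefore
$$\|u\|_{(\infty)}^2-\|u\|_{(N)}^2\le CN^{-2}\|u\|_2^2\le\tfrac12\|u\|_{(\infty)}^2 .$$
In both models, (4.4) now bounds the risk by $C\sqrt{N/n}=C\sigma\sqrt L$. $\square$

Theorems 3.1.1 and 4.1.1, together with proposition 4.2.1, prove theorem 1.1.3.

## 4.3 Arbitrary probability measures

*Proof of corollary 1.1.4.* Let $\mathcal R$ be the maximum risk of $\hat\mu_h*\tau_n$, and put $d=\int|x|\,d\tau_n$.

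First take $\mu=\delta_0$. The estimate has density at most $h^{-2}$, so $\mathcal R\ge ch$. The symmetry of $\tau_n$ gives $\int|y+x|\,d\tau_n(x)\ge d$ for every $y$, so $\mathcal R\ge d$.

In the pixel model, every image belongs to $P(S)$. In the Gaussian procedure, the shifted lines have law $T\mu_h$, and $W(\mu_h,\mu)\le2h$. In both cases, theorem 1.1.3 and the triangle inequality give
$$\mathcal R+2h+d\ge n^{-e(\gamma)-o(1)}.$$
Hence $\mathcal R\ge n^{-\min\{\gamma,e(\gamma)\}-o(1)}$. Since $e(\gamma)\le1/4$ for $\gamma\ge1/4$, the lower bound follows.

For the Gaussian procedure with $\tau_n=\delta_0$, we have $\mathcal R\le2h+n^{-e(\gamma)+o(1)}$. At $\gamma=1/4$ this is $n^{-1/4+o(1)}$. The last assertion is part of proposition 4.2.1. $\square$

# Chapter 5. Estimation of Hölder Functionals

Kuruc showed that $\int\phi\,d\mu$ can be estimated with mean squared error $O(n^{-1})$ when $\phi$ has more than $3/2$ derivatives in $L^2$ [Kur94, sec. 6.1]. A Lipschitz function need not have this regularity. The results of chapter 2 give the exact threshold on the Hölder scale.

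## 5.1 The minimax rate

For $n$ observations with law $T\mu$, put
$$r_n(\phi)=\inf_{\hat t}\sup_{\mu\in P(S)}E\Big(\hat t-\int\phi\,d\mu\Big)^2 .$$

**Theorem 5.1.1** *If $\phi$ is Hölder continuous on $S$ with exponent $\beta\in(0,1]$, then $r_n(\phi)=O(n^{-\beta})$. For each $\beta\in(0,1)$, there is such a function with $r_n(\phi)\ge cn^{-\beta}$.*

*Proof.* Extend $\phi$ to a compactly supported Hölder function, and mollify it at scale $n^{-1/2}$. The result $\phi_n$ is uniformly within $Cn^{-\beta/2}$ of $\phi$, and its Lipschitz constant is at most $Cn^{(1-\beta)/2}$. By (2.1), the squared bias and the variance of $P_ng_{\phi_n}$ are both $O(n^{-\beta})$.

For the lower bound, take
$$\phi(x)=f(x)\sum_{j\ge0}2^{-j\beta}\cos(2^j\arg x).$$
The Weierstrass series is $\beta$-Hölder, and $f$ vanishes near the origin. Hence $\phi$ is $\beta$-Hölder.

For $m$ a power of two, let $u_m$ be the probability density on $\{|x|\le1/2\}$ proportional to $(1+m|x|)^{-3}$. Integrating over a segment of length $1/(2m)$ shows that $Ru_m\ge cm(1+m|s|)^{-3}$ for $|s|\le1/4$. Let $\mu_\pm$ have densities
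$$\tfrac12f(x)\big(1\pm\cos(m\arg x)\big)+\tfrac12u_m(x).$$
Orthogonality gives $\int\phi\,d(\mu_+-\mu_-)=\frac12m^{-\beta}\int f^2$. By lemma 2.2.1 with $k=3$,
$$H^2(T\mu_+,T\mu_-)\le C\int\frac{(1+m|s|)^{-6}}{m(1+m|s|)^{-3}}\,ds\le Cm^{-2}.$$

Choose $m$ of order $\sqrt n$, large enough that this is at most $1/(4n)$. The two sample laws are then at total variation distance at most $1/2$. Le Cam's two-point bound [Tsy09, thm. 2.2] gives $r_n(\phi)\ge cm^{-2\beta}\ge cn^{-\beta}$. $\square$

# Appendix A. Auxiliary Results on the Two Models

This appendix contains the two facts that allow the models to be treated together.

## A.1 A dominating measure on the boundary

**Lemma A.1.1** *There is a measure $\mu_\partial\in P(X)$, supported within distance $h$ of $\partial S$, such that $p_\partial=p_{\mu_\partial}$ has the following properties.*

1. *$K_x\le C_0p_\partial/h$ for all $x\in X$, and $p_\partial\ge c$ on $\{|s|\le1/3\}$.*
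2. *On the lines that meet the interior of $S$ and avoid its corners, $p_\partial$ converges locally uniformly to*
$$p_{\partial,\infty}=\tfrac14(1/\sin\alpha_1+1/\sin\alpha_2),$$
*where $\alpha_1,\alpha_2$ are the angles at which the line crosses $\partial S$.*

*Proof.* In the pixel model, let $\mu_\partial$ be uniform on the centers of the $4(1/h-1)$ boundary pixels. For these pixels the domination is immediate. A line that meets any other pixel crosses the boundary layer in length at least $h$. On such a line, $p_\partial\ge1/4$, while $K_x\le\sqrt2/h$. This includes every line with $|s|\le1/3$.

In the Gaussian model, put mass $h$ at each corner and spread the remaining mass uniformly on $\partial S$. If a line misses $S$, then some corner is a nearest point of $S$ to it, so $K_x\le p_\partial/h$. If the line meets $S$, then an arc of $\partial S$ of length $h$ lies within distance $h$ of it. In that case $p_\partial\ge c$, while $K_x\le1/h$.

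In both models, a transversal crossing at angle $\alpha$, away from the corners, contributes $(1+o(1))/(4\sin\alpha)$ to $p_\partial$. The rest of the boundary contributes $o(1)$. Both estimates are locally uniform, which proves the second property. $\square$

## A.2 Reduction to finitely many kernels

**Lemma A.2.1** *Under (1.1), there are a finite set $Y\subset\mathbb R^2$, nonnegative functions $\tilde K_y$ and $\zeta$ on the space of lines, and nonnegative measurable functions $c_y$ on $X$ with $\sum_yc_y=1$, such that:*

1. *$|Y|\le L^Ch^{-2}$, and each disk of radius $h$ contains at most $L^C$ points of $Y$.*
2. *$\int\tilde K_y\le1$, $\int\zeta\le1/n$, and $K_x\le\sum_yc_y(x)\tilde K_y+\zeta$ for all $x\in X$.*
3. *No $c_y$ vanishes identically. If $c_y(x)>0$, then $|x-y|\le h$ and $\tilde K_y\le(1+o(1))K_x$, uniformly in $x$ and $y$.*

*Proof.* In the pixel model, take $Y=X$, $\tilde K_y=K_y$, $c_y=1_{\{y\}}$, and $\zeta=0$.

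For the Gaussian model, let $N_d$ and $\varphi_d$ be the centered normal densities on $\mathbb R^2$ and $\mathbb R$ with standard deviation $d$ in each coordinate. Put $h_1=h/L^3$ and $h_2=(h^2-h_1^2)^{1/2}$. Let $y$ range over the lattice $(h_1/L)\mathbb Z^2$, and put
$$c_y^0(x)=(h_1/L)^2N_{h_1}(y-x).$$

As a function of $y$, the product $N_{h_1}(y-x)N_{h_2}(z-y)$ is $N_h(z-x)$ times a normal density with standard deviation $h_1h_2/h$. Poisson summation therefore gives, uniformly in $x$ and $z$,
$$N_h(z-x)=\big(1+O(e^{-L^2})\big)\sum_yc^0_y(x)N_{h_2}(z-y),\qquad\sum_yc_y^0(x)=1+O(e^{-L^2}). \tag{A.1}$$

The weights with $|y-x|>h/L^2$ have sum $O(e^{-L^2/4})$. Delete them, and renormalize the others to obtain $c_y(x)$. Let $Y$ consist of the lattice points used for some $x\in S$. Property 1 follows from the size of the mesh. Define
$$\tilde K_y(\theta,s)=\varphi_{h_2}(s-y\cdot\omega)\,1_{\{|s-y\cdot\omega|\le hL\}}.$$
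Integrating (A.1) along a line gives
$$K_x\le\sum_yc_y(x)\tilde K_y+Ch^{-1}e^{-L^2/4}.$$
Let $\zeta$ equal the last term on $\{|s|\le1\}$, and $\sup_{x\in S}K_x$ elsewhere. Its integral is negligible, which proves property 2.

Finally, if $|u|\le hL$ and $|d|\le h/L^2$, then
$$\frac{\varphi_{h_2}(u)}{\varphi_h(u+d)}\le\frac h{h_2}\exp\big(L^{-1}+L^{-4}\big)=1+o(1).$$
This proves property 3. $\square$
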